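\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\usepackage{subcaption}
\usepackage{enumitem}
\usepackage{times}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\setlist[itemize]{noitemsep, topsep=2pt}
\setlist[enumerate]{noitemsep, topsep=2pt}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\vep}{\varepsilon}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\fU}{f_{\mathrm U}}
\newcommand{\fN}{f_{\mathrm N}}
\newcommand{\fL}{f_{\mathrm L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
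\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On Phase Diagrams of Generation in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how generatability in a metric space can depend on the two novelty scales $(\vep_a,\vep_g)$ of \citet{li2026metric}. Every hypothesis class has three frontiers in this plane, above which uniform generation, non-uniform generation and generation in the limit fail. We show that the first two obey a law that monotonicity does not imply: they are flat wherever they lie above the line $\vep_g=\kappa\vep_a$. The slope $\kappa$ depends only on the space, and in an infinite-dimensional reflexive Banach space it is Kottman's separation constant. In $\ell^p$, where $\kappa=2^{1/p}$, we prove that there is no further law: every ordered triple of monotone frontiers with this property comes from a hypothesis class. For example, in Hilbert space a uniform frontier can be the line $\vep_g=\lambda\vep_a$ if and only if $\lambda\le\sqrt2$. The slope $\kappa$ is sharp in every separable infinite-dimensional normed space. Generation in the limit behaves differently. Already on the real line, every downward closed set of scales is exactly the set where some union of two uniformly generatable classes is generatable in the limit.
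\end{abstract}

\section{Introduction}

In the model of \citet{kleinberg2024language}, an adversary lists examples from an unknown set, and a generator must eventually produce members of that set that it has not been shown. \citet{li2026metric} carried this model to metric spaces, where it acquires two parameters. The data are measured at a resolution $\vep_a$, and an output counts as new only if it is farther than $\vep_g$ from all the data. They characterized uniform and non-uniform generatability at each fixed pair $(\vep_a,\vep_g)$ and proved that all three notions of generation are monotone in each parameter. They also built classes in $\ell^2$ whose generatability switches at prescribed scales, and drew the resulting regions, which are rectangles.

In this paper we ask \emph{which pictures of this kind are possible}. We call such a picture the \emph{phase diagram} of the class. Its boundary curves record how much novelty can be guaranteed from data of a given diversity. Monotonicity alone would allow any increasing curve as the boundary for uniform generation. For instance, it would allow a class that is uniformly generatable when $\vep_g<1.5\,\vep_a$ and not when $\vep_g>1.5\,\vep_a$.

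In Hilbert space there is no such class, although there is one if $1.5$ is replaced by $1.4$. The critical slope is $\sqrt2$. The reason is that one generator can manufacture training data for another. A uniform generator that is fed its own outputs produces an infinite sequence of valid examples with mutual distances above $\vep_g$. In Hilbert space, finitely many balls of radius $s<\vep_g/\sqrt2$ cannot cover such a sequence. So the synthetic examples are diverse at resolution $s$, even if the real ones were not, and any generator that works at resolution $s$ can use them. We show that this mechanism is the only constraint on phase diagrams beyond monotonicity and the implications among the three notions.

\subsection{Main Contributions}
We prove the following results.
\begin{itemize}
\item We attach a constant $\kappa\in[0,2]$ to every metric space and show that uniform and non-uniform generators compose at the exchange rate $\kappa$ (Theorem~\ref{thm:compose}). As a result, their frontiers are staircases above the line $\vep_g=\kappa\vep_a$, and no step can end before it meets the line (Theorem~\ref{thm:necessary}).

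\item We characterize the phase diagrams of hypothesis classes in every separable infinite-dimensional normed space where $\kappa$ is attained, including $\ell^p$ and $c_0$. In the remaining ones we characterize them up to an arbitrarily small perturbation (Theorem~\ref{thm:sufficient}).

\item We deduce which diagrams occur in arbitrary separable metric spaces (Corollary~\ref{cor:lp}) and which occur for countable classes (Theorem~\ref{thm:countable}). We also obtain an amplification result. In Hilbert space, if novelty $\lambda\vep_a$ can be guaranteed uniformly at every resolution for some $\lambda>\sqrt2$, then novelty arbitrarily close to the largest allowed value can be guaranteed at every resolution (Corollary~\ref{cor:linear}).

\item We show that monotonicity is the only constraint on generation in the limit, even on the real line and even on the boundary of the region (Theorem~\ref{thm:line}). This yields the full list of possibilities in finite dimensions (Corollary~\ref{cor:finitedim}).
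\end{itemize}

The constructions have to overcome two difficulties. A curved frontier needs infinitely many obstructions, and these must share a single sample threshold at every point below the curve. On the real line, an adversary can exhaust the novel points near the sample, so the usual way of making $\vep_g$ matter, an infinite bounded separated set, is unavailable. We instead arrange that revealing a nearby novel point leaks information that the generator can use forever.

\subsection{Related Work}

The closest work is \citet{li2026metric}, whose model we use without change. Appendix~\ref{app:known} states the results that we take from it.

\paragraph{Generation in Metric Spaces}
Examples 4.8 and 4.9 of \citet{li2026metric} realize rectangular regions in $\ell^2$, and their Example 4.5 shows that generation in the limit on $\reals$ can depend on $\vep_a$. Their Theorem 3.5 gives two uniformly generatable classes on $\reals$ whose union fails in the limit at a prescribed pair of scales. Our Theorem~\ref{thm:line} contains these two real-line results as special cases. We borrow two devices from their lower bounds: attaching two disjoint tails to a common set, and choosing examples that avoid the generator's earlier outputs.

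\paragraph{Generation in Countable Spaces}
Uniform and non-uniform generation were defined and characterized by \citet{li2024lens}; see also \citet{charikar2024facets}. The observation that such generators can be run on their own outputs is due to \citet{li2024lens}, and it is the starting point of our composition theorem. \citet{racca2026replay} study an adversary who may replay the generator's outputs. \citet{hanneke2025union} and \citet{bai2025noise} showed that generatability in the limit is not preserved by finite unions. \citet{li2026witness} characterized it by finite witnesses, under the assumption that the adversary lists the whole target. That assumption fails in the metric model, and our real-line construction depends on points that the adversary may leave unlisted.

\paragraph{Other Related Work}
Kottman's constant goes back to \citet{kottman1970}, and \citet{elton1981} proved that it exceeds $1$ in every infinite-dimensional normed space. Its role in comparing measures of noncompactness is classical \citep{ayerbe1997}. Our Lemma~\ref{lem:partition} is a version of that comparison for covering numbers of finite subsets. On the prediction side, \citet{ashlagi2026margin} study how margin-based learnability depends on scale in metric and Banach spaces.

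\section{Preliminaries}\label{sec:prelim}

\subsection{Example Space and Hypothesis Class}

Let $(\Xcal,\rho)$ be a separable metric space and $\naturals=\{1,2,\dots\}$. Normed spaces are real. We identify a hypothesis $h\in\{0,1\}^{\Xcal}$ with its support, so a class $\Hcal$ is a nonempty family of subsets of $\Xcal$. Since several pairs of scales appear at once, we write $(a,g)$ for $(\vep_a,\vep_g)$ from now on.

For a point or a set $A$, let $B(A,s)=\{y:\inf_{x\in A}\rho(x,y)\le s\}$. The covering number $N(s;A)$ is the least number of closed balls of radius $s$, centered anywhere in $\Xcal$, that cover $A$. A \emph{finite internal $g$-cover} of $A$ is a finite set $F\subseteq A$ with $A\subseteq B(F,g)$. A set is \emph{$b$-separated} if its distinct points are at distance at least $b$. An \emph{$a$-covering sequence} of $h$ is an infinite sequence $(x_i)$ in $h$ with $h\subseteq B(\{x_i:i\ge1\},a)$.

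\begin{definition}[$r$-UUS, \citealp{li2026metric}]
A class $\Hcal$ has the \emph{$r$-Uniformly Unbounded Support} property if each $h\in\Hcal$ is nonempty and $N(r;x_{1:t})\to\infty$ along each $r$-covering sequence of $h$.
\end{definition}

We fix $r>0$. All classes are assumed to be $r$-UUS, and scales lie in $(0,r]$ unless we say otherwise. Every hypothesis that we construct is an unbounded set. Its covering sequences are then unbounded too, so our classes are $r'$-UUS for every $r'>0$.

\subsection{Generatability and Phase Diagrams}

A generator is a map $\Gcal$ from finite sequences in $\Xcal$ to $\Xcal$. Given a target $h$ and a scale $g$, an output on the sample $x_{1:t}$ is \emph{valid} if it lies in $h$ and \emph{novel} if it lies outside $B(x_{1:t},g)$. The generator \emph{succeeds} on $x_{1:t}$ if its output is both.

\begin{definition}[Generatability, \citealp{li2026metric}]
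A class $\Hcal$ is
\begin{itemize}
\item \emph{$(a,g)$-generatable in the limit} if some generator succeeds, for each $h\in\Hcal$, on all sufficiently long prefixes of each $a$-covering sequence of $h$;
\item \emph{$(a,g)$-non-uniformly generatable} if there are a generator and thresholds $d(h)\in\naturals$ such that, for each $h\in\Hcal$, the generator succeeds on each sample $x_{1:t}$ from $h$ with $N(a;x_{1:t})\ge d(h)$;
\item \emph{$(a,g)$-uniformly generatable} if this holds with a threshold that does not depend on $h$.
\end{itemize}
\end{definition}

\begin{definition}[Phase Diagram]
The \emph{uniform frontier} of $\Hcal$ is the function $\fU:(0,r]\to[0,r]$ given by
\[
\fU(a)=\sup\{g\in(0,r]:\Hcal\text{ is $(a,g)$-uniformly generatable}\},\qquad \sup\emptyset=0.
\]
The \emph{non-uniform frontier} $\fN$ and the \emph{limit frontier} $\fL$ are defined in the same way. The \emph{phase diagram} of $\Hcal$ is the triple $(\fU,\fN,\fL)$.
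\end{definition}

Decreasing $g$ makes each task easier. Hence each notion holds strictly below its frontier and fails strictly above it. The following constraints are immediate from prior work.

\begin{lemma}\label{lem:basic}
If $\Hcal$ is $(a,g)$-non-uniformly generatable, then it is $(a,g)$-generatable in the limit. In every phase diagram, $\fU$ and $\fN$ are non-decreasing, $\fL$ is non-increasing, and $\fU\le\fN\le\fL$.
\end{lemma}

\begin{proof}
An $a$-covering sequence is an $r$-covering sequence, so $N(a;x_{1:t})\ge N(r;x_{1:t})\to\infty$ along it. This gives the first claim and $\fN\le\fL$. The bound $\fU\le\fN$ holds by definition, and monotonicity is Theorem~\ref{thm:known}(a).
\end{proof}

\section{Characterizations of Phase Diagrams}\label{sec:char}

This section states our characterizations. The necessary condition is proved in Section~\ref{sec:compose}, and the other proofs are in Appendix~\ref{app:char}. We begin with the geometric quantity that controls the answer. For a nonempty set $A\subseteq\Xcal$, let
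\begin{align*}
\Nbar(s;A)&=\sup\{N(s;F):F\subseteq A\text{ finite}\},\\
\beta(A)&=\inf\{g>0:A\text{ has a finite internal $g$-cover}\},\qquad \inf\emptyset=\infty.
\end{align*}
The first quantity is the diversity that an adversary can show using points of $A$. The second, known as the inner Hausdorff measure of noncompactness, is the novelty that a generator can keep finding in $A$. An infinite $b$-separated set has $\beta\ge b$.

\begin{definition}[Separation Constant]
The \emph{separation constant} of $\Xcal$ is
\[
\kappa(\Xcal)=\sup\bigl\{\beta(Z)/s:\ s>0,\ \emptyset\ne Z\subseteq\Xcal,\ \Nbar(s;Z)=1\bigr\}.
\]
It is \emph{attained} if the supremum is a maximum. We write $\kappa$ when the space is understood.
\end{definition}

Kottman's constant $K(\Xcal)$ of an infinite-dimensional normed space is the supremum of those $b$ for which the unit ball contains an infinite $b$-separated set. The definition of $\kappa$ allows each finite subset of $Z$ to use its own ball, which makes no difference in a reflexive space.

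\begin{proposition}\label{prop:kappa}
Every metric space has $\kappa\le2$. An infinite-dimensional normed space has $1\le K\le\kappa$, and $K=\kappa$ if it is reflexive. Moreover, $\kappa(\ell^p)=2^{1/p}$ for $1\le p<\infty$ and $\kappa(c_0)=2$, and these values are attained.
\end{proposition}

\begin{definition}[Flatness]
Let $\lambda\ge0$. A function $f:(0,r]\to[0,r]$ is \emph{$\lambda$-flat} if it is non-decreasing and, for all $a,s\in(0,r]$,
\[
\lambda s<f(a)\quad\Longrightarrow\quad f(s)\le f(a).
\]
A triple $(\fU,\fN,\fL)$ of functions from $(0,r]$ to $[0,r]$ is \emph{$\lambda$-admissible} if $\fU$ and $\fN$ are $\lambda$-flat, $\fL$ is non-increasing, and $\fU\le\fN\le\fL$.
\end{definition}

In words, once a $\lambda$-flat function is above the line $g=\lambda a$, it stays constant until it meets the line again. On or below the line it may increase freely. See Figure~\ref{fig:flat}.

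\begin{figure}[t]
\centering
\begin{subfigure}[t]{0.45\linewidth}
\centering
\begin{tikzpicture}[scale=0.95]
\fill[blue!12] (0,0)--(0,0.7)--(0.9,0.7) .. controls (1.2,0.75) and (1.4,1.0) .. (1.5,1.3)--(1.5,2.8)--(2.3,2.8) .. controls (3,2.85) and (3.5,3.1) .. (4,3.5)--(4,0)--cycle;
\draw[->] (0,0)--(4.3,0) node[right] {$a$};
\draw[->] (0,0)--(0,4.3) node[above] {$g$};
\draw[dashed] (0,0)--(2.83,4) node[above] {\small $g=\sqrt2\,a$};
\draw[very thick] (0,0.7)--(0.9,0.7) .. controls (1.2,0.75) and (1.4,1.0) .. (1.5,1.3);
\draw[dotted] (1.5,1.3)--(1.5,2.8);
\draw[very thick] (1.5,2.8)--(2.3,2.8) .. controls (3,2.85) and (3.5,3.1) .. (4,3.5);
\node at (2.8,1.2) {\small generatable};
\end{tikzpicture}
\caption{A possible frontier. It is locally constant above the line, apart from jumps that start below it.}
\end{subfigure}
\hfill
\begin{subfigure}[t]{0.45\linewidth}
\centering
\begin{tikzpicture}[scale=0.95]
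\fill[red!10] (0,0)--(0,1.3)--(4,3.5)--(4,0)--cycle;
\draw[->] (0,0)--(4.3,0) node[right] {$a$};
\draw[->] (0,0)--(0,4.3) node[above] {$g$};
\draw[dashed] (0,0)--(2.83,4) node[above] {\small $g=\sqrt2\,a$};
\draw[very thick] (0,1.3)--(4,3.5);
\end{tikzpicture}
\caption{An impossible frontier. It increases while it is above the line.}
\end{subfigure}
\caption{Two monotone candidates for a uniform or non-uniform frontier in $\ell^2$.}
\label{fig:flat}
\end{figure}

\begin{theorem}[Frontiers are Flat]\label{thm:necessary}
In a separable metric space $\Xcal$, every phase diagram is $\kappa(\Xcal)$-admissible.
\end{theorem}

Our main theorem is the converse.

\begin{theorem}[Characterization of Phase Diagrams]\label{thm:sufficient}
Let $\Xcal$ be a separable infinite-dimensional normed space.
\begin{itemize}
\item[(i)] If $0<\lambda<\kappa$, then every $\lambda$-admissible triple is the phase diagram of a class on $\Xcal$.
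\item[(ii)] The phase diagrams on $\Xcal$ are exactly the $\kappa$-admissible triples if and only if $\kappa$ is attained.
\end{itemize}
\end{theorem}

Multiplying a $\kappa$-admissible triple by $\theta\in(0,1)$ gives a $\theta\kappa$-admissible triple. So even without attainment, every $\kappa$-admissible triple is a uniform limit of phase diagrams. Since $\kappa$-admissible triples are $2$-admissible, and $\kappa(\ell^1)=2$, we also get the following corollary.

\begin{corollary}\label{cor:lp}
For $1\le p<\infty$, the phase diagrams in $\ell^p$ are exactly the $2^{1/p}$-admissible triples. A triple is a phase diagram in some separable metric space if and only if it is $2$-admissible.
\end{corollary}

We next consider countable classes, the original setting of \citet{kleinberg2024language}. These are known to be non-uniformly generatable whenever $g\le a$. Countability imposes nothing else.

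\begin{theorem}[Characterization for Countable Classes]\label{thm:countable}
Let $\Xcal$ be a separable infinite-dimensional normed space in which $\kappa$ is attained. A triple is the phase diagram of a countable class on $\Xcal$ if and only if it is $\kappa$-admissible and $\fN(a)\ge a$ for all $a\in(0,r]$.
\end{theorem}

\section{Properties of Phase Diagrams}\label{sec:props}

We now explain where flatness comes from, work out what it says about linear trade-offs, and show that generation in the limit obeys no law of this kind.

\subsection{Uniform and Non-Uniform Generators Compose}\label{sec:compose}

The first lemma converts novelty into diversity.

\begin{lemma}\label{lem:partition}
Let $A\subseteq\Xcal$ be nonempty with $\Nbar(s;A)<\infty$. Then some nonempty $Z\subseteq A$ has $\Nbar(s;Z)=1$ and $\beta(Z)\ge\beta(A)$. In particular, $\beta(A)\le\kappa s$.
\end{lemma}

\begin{proof}
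Let $d=\Nbar(s;A)$. For finite $F\subseteq A$, consider the colorings in $\{1,\dots,d\}^A$ under which each color class of $F$ lies in a ball of radius $s$. They form a nonempty closed subset of a compact product space, and this subset shrinks as $F$ grows. Hence one coloring works for every $F$. Its nonempty color classes $Z_i$ satisfy $\Nbar(s;Z_i)=1$. Finite internal $g$-covers of the $Z_i$ combine into one of $A$, so $\beta(A)\le\max_i\beta(Z_i)$.
\end{proof}

\begin{theorem}[Composition]\label{thm:compose}
Let $a,b,s,g\in(0,r]$ with $b>\kappa s$. If $\Hcal$ is both $(a,b)$-uniformly and $(s,g)$-uniformly generatable, then it is $(a,g)$-uniformly generatable, with the same threshold as at $(a,b)$. If $\Hcal$ is both $(a,b)$-non-uniformly and $(s,g)$-non-uniformly generatable, then it is $(a,g)$-non-uniformly generatable.
\end{theorem}

\begin{proof}
Let $\Gcal_1$ and $\Gcal_2$ be the generators at $(a,b)$ and $(s,g)$, with thresholds $d_1(h)$ and $d_2(h)$. On input $x_{1:t}$, let $M$ be the constant $d_2$ in the uniform case and let $M=t$ in the non-uniform case. Define recursively
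\[
y_k=\Gcal_1(x_{1:t},y_{1:k-1}),\qquad k\ge1.
\]
If $N(s;y_{1:k})\ge M$ for some $k$, take the least such $k$ and output $\Gcal_2(x_{1:t},y_{1:k})$. Otherwise output an arbitrary point.

Suppose that $x_{1:t}$ is a sample from $h$ with $N(a;x_{1:t})\ge d_1(h)$, and that $M\ge d_2(h)$. Appending points does not decrease a covering number. By induction, each $y_k$ therefore lies in $h$ and is farther than $b$ from $y_1,\dots,y_{k-1}$. The set $Y=\{y_k:k\ge1\}$ has $\beta(Y)\ge b>\kappa s$, so $\Nbar(s;Y)=\infty$ by Lemma~\ref{lem:partition}. Thus the required $k$ exists. The input to $\Gcal_2$ is a sample from $h$ with $s$-covering number at least $d_2(h)$, so the output lies in $h\setminus B(x_{1:t},g)$.

In the uniform case this gives the threshold $d_1$. In the non-uniform case it gives the threshold $\max\{d_1(h),d_2(h)\}$, because $t\ge N(a;x_{1:t})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
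By Lemma~\ref{lem:basic}, only the implication in the definition of flatness remains. Let $f\in\{\fU,\fN\}$ and suppose $\kappa s<f(a)$. Pick $b\in(\kappa s,f(a))$. For every $g\in(0,f(s))$, Theorem~\ref{thm:compose} gives $f(a)\ge g$. Hence $f(a)\ge f(s)$.
\end{proof}

Taking $s=a$ in Theorem~\ref{thm:compose} shows that above the line, extra novelty is either impossible or costs no extra data.

\begin{corollary}
If $\kappa a<b\le g$ and $\Hcal$ is $(a,g)$-uniformly generatable, then the least uniform thresholds at $(a,b)$ and at $(a,g)$ are equal.
\end{corollary}

\begin{remark}\label{rem:hilbert}
In Hilbert space the reduction is quantitative. Suppose $y_1,\dots,y_m$ are $b$-separated and lie in $B(c,s)$. Then
\[
\binom m2 b^2\le\sum_{i<j}\|y_i-y_j\|^2=m\sum_i\|y_i-c\|^2-\Bigl\|\sum_i(y_i-c)\Bigr\|^2\le m^2s^2.
\]
For $b>\sqrt2\,s$ this gives $m\le b^2/(b^2-2s^2)$. So $\lceil Mb^2/(b^2-2s^2)\rceil$ calls to $\Gcal_1$ and one call to $\Gcal_2$ suffice in each round.
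\end{remark}

\subsection{Linear Trade-offs Have a Critical Slope}

Two hypotheses are enough to show that the constant $\sqrt2$ cannot be lowered in Hilbert space.

\begin{example}\label{eg:step}
In $\ell^2$, let $0<c<r/\sqrt2$ and put
\[
Z=\{ce_k:k\ge2\},\qquad T=\{3ri\,e_1:i\ge1\},\qquad \Hcal=\{Z\cup T,\ Z\cup(-T)\}.
\]
Then $\Hcal$ is $(a,g)$-uniformly generatable if and only if $a\ge c$ or $g<\sqrt2\,c$.
\end{example}

Indeed, if $g<\sqrt2\,c$, then any unseen point of $Z$ is valid and novel. If $a\ge c$, then a sample with covering number at least $2$ contains a point outside $Z$, which identifies the target. If neither holds, then $\beta(Z)=\sqrt2\,c>\kappa a$, so samples from $Z$ have unbounded $a$-covering numbers. On such a sample, an output that is valid for both targets lies in $Z$ and is within $g$ of the first example.

The frontier in Example~\ref{eg:step} has one jump, and it starts exactly on the line $g=\sqrt2\,a$. Our general construction assembles a frontier from countably many jumps that start on or below the line. For straight frontiers it gives the following answer.

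\begin{corollary}[Critical Slope]\label{cor:linear}
Let $\Xcal$ be a separable infinite-dimensional normed space, and for $\lambda>0$ let $f_\lambda(a)=\min\{\lambda a,r\}$.
\begin{itemize}
\item[(i)] If $\lambda<\kappa$, or if $\lambda=\kappa$ is attained, then some class has $\fU=\fN=f_\lambda$.
\item[(ii)] If $\lambda>\kappa$, then every class with $\fU\ge f_\lambda$ has $\fU\equiv r$. The same holds for $\fN$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\lambda s<f_\lambda(a)$, then $s<a$. So $(f_\lambda,f_\lambda,r)$ is $\lambda$-admissible, and (i) follows from Theorem~\ref{thm:sufficient}. For (ii), let $f\ge f_\lambda$ be $\kappa$-flat and suppose that $b=f(a)<r$ for some $a$. Then $b>0$, and we may pick $s\in(b/\lambda,b/\kappa)$. Here $s<r$ because $\kappa\ge1$. Flatness gives $f(s)\le b$, while $f(s)\ge\min\{\lambda s,r\}>b$.
\end{proof}

Thus Kottman's constant of a separable infinite-dimensional reflexive space is the supremum of the slopes $\lambda$ for which $f_\lambda$ is a uniform frontier.

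\subsection{Generation in the Limit is Unconstrained}

Composition relies on a guarantee that holds for every sufficiently diverse sample, including a synthetic one. A generator in the limit offers no such guarantee. We show that no substitute exists, even on the real line, where $\kappa=0$. A set $D\subseteq(0,\infty)^2$ is \emph{downward closed} if $(a,g)\in D$ implies $(0,a]\times(0,g]\subseteq D$. The scales at which a class is generatable in the limit always form such a set.

\begin{theorem}[Every Region Occurs]\label{thm:line}
Let $D\subseteq(0,\infty)^2$ be downward closed. There are classes $\Hcal^0,\Hcal^1$ of unbounded subsets of $\reals$, each uniformly generatable at all scales with threshold $1$, such that
\[
\Hcal^0\cup\Hcal^1\text{ is $(a,g)$-generatable in the limit}\iff(a,g)\in D.
\]
\end{theorem}

No regularity is assumed, so $D$ need not be a Borel set. The main step is a class that fails on exactly one closed quadrant.

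\begin{example}\label{eg:quadrant}
For all $\alpha,\gamma>0$ there is a class $\Hcal_{\alpha,\gamma}$ of unbounded subsets of a countable set in $\reals$ that is $(a,g)$-generatable in the limit if and only if $a<\alpha$ or $g<\gamma$.
\end{example}

We describe the class here and verify the claims in Appendix~\ref{app:examples}. For $i\ge1$, let $J_i$ be the open interval $(i\gamma,\,i\gamma+\min\{\alpha,\gamma\})$. Choose points
\[
p_{k,n}\in J_k,\qquad z_{k,i}\in J_i,\qquad c_{\tau,i}\in J_i\qquad(k,n,i\in\naturals,\ \tau\in\{0,1\})
\]
so that no two of them differ by an integer multiple of $\gamma$. We call $p_{k,n}$ a \emph{decoy} and $p_{k,n}+\gamma\in J_{k+1}$ its \emph{echo}; both have \emph{level} $k$. The points $z_{k,i}$ with $i\ge1$ form \emph{row $k$}, and the points $c_{\tau,i}$ with $i\ge1$ form \emph{core $\tau$}. All of these points are distinct. For $\tau\in\{0,1\}$, $m\in\naturals$ and $\nu,\phi:\naturals\to\naturals$, let
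\begin{equation}\label{eq:line}
\begin{aligned}
h_{\tau,m,\nu,\phi}={}&\{0,-\tau\alpha\}\ \cup\ \{c_{\tau,i}:i\ge1\}\ \cup\ \{p_{k,\nu(k)}:k\ge1\}\\
&\cup\ \{p_{k,\nu(k)}+\gamma:k\ge m\}\ \cup\ \{z_{k,i}:k\ge m,\ i\ge\phi(k)\}.
\end{aligned}
\end{equation}
The class $\Hcal_{\alpha,\gamma}$ consists of all these sets.

When $a<\alpha$, the adversary cannot hide the point $-\alpha$, so the generator learns $\tau$ and uses the right core. When $g<\gamma$, the generator outputs the echo of the largest decoy. The adversary can spoil this by revealing an echo of some level $k$. Doing so proves that $k\ge m$, and from then on the generator can move out along row $k$. When $a\ge\alpha$ and $g\ge\gamma$, the adversary shows only $0$ and decoys, and the known echoes are too close to be novel. The generator still knows that almost all points of almost all rows are valid, but it cannot use this. Staying in one row is defeated by a large $m$, and leaving every row is defeated by a large $\phi$. This last step is the standard fact that the Fubini square of the cofinite filter has no infinite pseudo-intersection.

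Combined with the known scale invariance in finite dimensions, Theorem~\ref{thm:line} settles the normed spaces not covered in Section~\ref{sec:char}.

\begin{corollary}[Finite-Dimensional Spaces]\label{cor:finitedim}
Let $\Xcal\ne\{0\}$ be a finite-dimensional normed space and let $R=(0,r]^2$. The triples of subsets of $R$ on which a class is uniformly generatable, non-uniformly generatable and generatable in the limit are exactly
\[
(R,R,R),\qquad(\emptyset,R,R),\qquad(\emptyset,\emptyset,D)\ \text{ with $D\subseteq R$ downward closed}.
\]
\end{corollary}

\section{Discussion}

We classified the ways in which generatability can vary with the novelty scales. For uniform and non-uniform generation, the geometry of a space such as $\ell^p$ enters the answer through one number, the rate at which novel outputs turn into diverse training data. For generation in the limit, the real line already allows every monotone behavior.

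Two points are not settled here. In infinite dimensions we prescribe the frontiers exactly, but we do not classify which points on their graphs can be generatable. When $\kappa$ is not attained, we identify the closure of the set of phase diagrams and show that the set itself is smaller, but we do not describe it exactly. It would also be interesting to know which diagrams remain possible for structured classes, such as those with convex supports.

\appendix

\section{Summary of Results for Generation in Metric Spaces}\label{app:known}

The \emph{closure} of a sample that lies in some hypothesis is the intersection of all hypotheses containing it. The \emph{closure dimension} $\operatorname{C}_{a,g}(\Hcal)$ is the supremum of $N(a;x_{1:t})$ over samples whose closure has a finite internal $g$-cover, and is $0$ if there are none.

\begin{theorem}[\citealp{li2026metric}]\label{thm:known}
Let $\Hcal$ be $r$-UUS, with scales in $(0,r]$.
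\begin{itemize}
\item[(a)] \emph{(Theorems 4.6 and 4.7.)} Uniform and non-uniform generatability persist when $a$ increases or $g$ decreases. Generatability in the limit persists when $a$ or $g$ decreases.
\item[(b)] \emph{(Theorem 3.1.)} $\Hcal$ is $(a,g)$-uniformly generatable exactly when $\operatorname{C}_{a,g}(\Hcal)$ is finite.
\item[(c)] \emph{(Corollary 3.4.)} If $\Hcal$ is countable and $g\le a$, then $\Hcal$ is $(a,g)$-non-uniformly generatable.
\item[(d)] \emph{(Corollary 4.3.)} In a finite-dimensional normed space, uniform generatability holds either at all $(a,g)\in(0,\infty)^2$ or at none. The same is true of non-uniform generatability.
\end{itemize}
\end{theorem}

\section{Proofs in Section~\ref{sec:char}}\label{app:char}

\subsection{Proofs for the Separation Constant}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
If $\Nbar(s;Z)=1$, then $Z$ has diameter at most $2s$, so $\beta(Z)\le2s$. Hence $\kappa\le2$.

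Let $\Xcal$ be an infinite-dimensional normed space. An infinite $b$-separated subset $Z$ of the unit ball has $\Nbar(1;Z)=1$ and $\beta(Z)\ge b$, so $K\le\kappa$. Riesz's lemma gives $K\ge1$.

Now let $\Xcal$ be reflexive, and suppose that $\Nbar(1;Z)=1$ and $0<b<\beta(Z)$. As $Z$ has no finite internal $b$-cover, we can choose $z_1,z_2,\dots\in Z$ one at a time with mutual distances above $b$. For each $m$, pick $c_m$ with $z_1,\dots,z_m\in B(c_m,1)$. The sequence $(c_m)$ is bounded, so a subsequence converges weakly to some $c$. Each ball $B(z_k,1)$ is weakly closed and contains $c_m$ for $m\ge k$, so it contains $c$. Thus $(z_k-c)$ is an infinite $b$-separated sequence in the unit ball, and $K\ge b$. By scaling, $\kappa\le K$.

It is classical that $K(\ell^p)=2^{1/p}$ for $1\le p<\infty$ \citep[p.~31]{ayerbe1997}; for $p=2$ the upper bound is the computation in Remark~\ref{rem:hilbert}. Reflexivity for $p>1$, and the bound $\kappa\le2$ for $p=1$, give $\kappa(\ell^p)=2^{1/p}$. The unit vectors attain this value. In $c_0$, the vectors $e_1+\dots+e_k-e_{k+1}$ have norm $1$ and are $2$-separated.
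\end{proof}

\subsection{Useful Lemmas for Constructing Hypothesis Classes}

A \emph{block} is a class whose hypotheses all lie in one countable set. The first lemma lets us combine many blocks without interference.

\begin{lemma}[Disjoint sums]\label{lem:sum}
Let $(\Hcal_i)_{i\in I}$ be at most continuum many blocks in a nonzero normed space. They can be translated so that hypotheses from different blocks are disjoint. Call the union of the translated blocks their \emph{sum}. The sum is $(a,g)$-generatable in the limit, or non-uniformly, if and only if every block is. It is $(a,g)$-uniformly generatable if and only if all blocks are, with a common threshold.
\end{lemma}

\begin{proof}
Let $E_i$ be a countable set containing the hypotheses of $\Hcal_i$. Well-order $I$ so that each index has fewer than continuum many predecessors. Recursively choose a vector $t_i$ outside $\bigcup_{j<i}(E_j+t_j-E_i)$, a set of cardinality less than the continuum. The sets $E_i+t_i$ are then pairwise disjoint. Translation preserves every notion of generation. A generator for the sum works for each block. Conversely, the first example identifies the block, and we can run that block's generator.
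\end{proof}

For the rest of this appendix, $\Xcal$ is a separable infinite-dimensional normed space. Call $\lambda$ \emph{available} if $0<\lambda<\kappa$, or if $\lambda=\kappa$ and $\kappa$ is attained. The next two lemmas supply one set for the generator and one for the adversary.

\begin{lemma}\label{lem:Z}
If $\lambda$ is available, then there is a bounded countable set $Z$ with $\beta(Z)=1$ and $\Nbar(1/\lambda;Z)=1$.
\end{lemma}

\begin{proof}
Take $Z'$ and $s$ with $\Nbar(s;Z')=1$ and $\beta(Z')\ge\lambda s$. Then $Z'$ is bounded and $0<\beta(Z')<\infty$. Rescale $Z'$ by $1/\beta(Z')$ and pass to a countable dense subset. The last step preserves $\beta$: finitely many closed balls that cover a dense subset cover the whole set, and the centers of an internal cover can be moved into the dense subset at an arbitrarily small cost in radius.
\end{proof}

\begin{lemma}\label{lem:W}
For all $q,\eta>0$ there is a countable set $W$ with $0\in W\subseteq B(0,q+\eta)$ such that $\Nbar(q;W)=\infty$ and $W\setminus B(0,a)$ is finite for every $a>q$.
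\end{lemma}

\begin{proof}
We claim that $\Nbar(q;B(0,q'))=\infty$ for $q'>q$. Suppose it equals $d<\infty$, and let $\theta=q/q'<1$. By translating, scaling and iterating, every finite subset of the unit ball is covered by $d^k$ balls of radius $\theta^k$. Fix $k$ with $\theta^k<1/4$. Each of these balls contains at most one point of a $1/2$-separated set, but the unit ball contains an infinite such set by Riesz's lemma. This proves the claim.

Now choose finite sets $P_k\subseteq B(0,q+\eta/k)$ with $N(q;P_k)\ge k$, and let $W=\{0\}\cup\bigcup_kP_k$.
\end{proof}

\subsection{Proofs for Uniform and Non-Uniform Frontiers}

\begin{lemma}\label{lem:UN}
Let $\lambda$ be available and let $f$ be $\lambda$-flat.
\begin{itemize}
\item[(i)] Some sum of countably many countable blocks has phase diagram $(f,r,r)$.
\item[(ii)] Some sum of countably many blocks has phase diagram $(f,f,r)$. If $f(a)\ge a$ for all $a$, then each block can be taken to have two hypotheses.
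\end{itemize}
\end{lemma}

\begin{proof}
Let $Q\subseteq(0,r]$ consist of $r$, the rationals in $(0,r]$, and the discontinuity points of $f$. Since $f$ is monotone, we can list $Q$ as $q_1,q_2,\dots$. Put $b_j=f(q_j)$. Choose $\eta_j\in(0,1/j)$ so that
\begin{equation}\label{eq:eta}
(q_j,q_j+\eta_j]\cap\{q_1,\dots,q_j\}=\emptyset.
\end{equation}
For each $j$ we use three countable sets.
\begin{itemize}
\item $W_j$ is given by Lemma~\ref{lem:W} for $q_j$ and $\eta_j$.
\item $Z_j$ is a translate of $b_jZ$, with $Z$ from Lemma~\ref{lem:Z}. It is a single point if $b_j=0$. Thus $\beta(Z_j)=b_j$, and $\Nbar(a;Z_j)=1$ whenever $\lambda a\ge b_j$.
\item $T_j=\{y_{j,i}:i\ge1\}$ consists of distinct points with $\|y_{j,i}\|\to\infty$ as $i\to\infty$.
\end{itemize}
As $W_j$ and $Z_j$ are bounded, we can place the three sets at mutual distance greater than $r$. Let $T_j^0$ and $T_j^1$ be the points of $T_j$ with even and odd index. Define the blocks
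\begin{align*}
\Ucal_j&=\bigl\{Z_j\cup S\cup\{y_{j,i}:i\ge m\}:\ S\subseteq W_j\text{ finite},\ m\in\naturals\bigr\},\\
\Ncal_j&=\bigl\{Z_j\cup S\cup T_j^\tau:\ S\subseteq W_j,\ \tau\in\{0,1\}\bigr\},\\
\Ncal_j'&=\bigl\{Z_j\cup W_j\cup T_j^\tau:\ \tau\in\{0,1\}\bigr\}.
\end{align*}
We use the sum of the $\Ucal_j$ for (i) and the sum of the $\Ncal_j$ for (ii). When $f(a)\ge a$ for all $a$, we use the $\Ncal_j'$ in place of the $\Ncal_j$.

\paragraph{Step 1: Uniform generation below $f$.}
Fix $(a,g)$ with $g<f(a)$. We give one threshold that works for all blocks of all three kinds.

If $b_j>g$, then the observed points of $Z_j$ never form a $g$-cover of $Z_j$. All other observed points are farther than $r$ from $Z_j$. So $Z_j$ always contains a novel point. It is valid for every hypothesis in the block, and threshold $1$ suffices.

It remains to treat $J=\{j:b_j\le g\}$. For $j\in J$ we have $f(q_j)<f(a)$. Monotonicity gives $q_j<a$, so $\Nbar(a;W_j)<\infty$. Flatness gives $\lambda a\ge f(q_j)=b_j$, so $\Nbar(a;Z_j)=1$.

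We claim that $q_j+\eta_j\le a$ for all but finitely many $j\in J$. If $a=q_i$ for some $i$, then this holds for all $j\in J$ with $j\ge i$ by \eqref{eq:eta}. Otherwise $f$ is continuous at $a$, so $f(a')>g$ for some $a'<a$. Then $q_j<a'$ for all $j\in J$, and the claim follows from $\eta_j\to0$.

By the claim, $\Nbar(a;W_j)=1$ for all but finitely many $j\in J$. Hence there is $d\in\naturals$ with $\Nbar(a;Z_j\cup W_j)\le d$ for all $j\in J$. A sample from such a block with covering number at least $d+1$ must contain some $y_{j,i}$. In each kind of block, the target then contains $y_{j,i+2k}$ for all $k\ge0$, and these points are novel for large $k$. So $d+1$ is a common threshold.

\paragraph{Step 2: Failure above $f$.}
Fix $(a,g)$ with $f(a)<g\le r$. There is an index $j$ with $q_j\ge a$ and $b_j<g$. Indeed, if $a\in Q$, take $q_j=a$. Otherwise $a<r$ and $f$ is continuous at $a$, so a rational slightly above $a$ works. For this $j$, we have $\Nbar(a;W_j)=\infty$, and $Z_j$ has a finite internal $g$-cover $F$.

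Suppose $\Ucal_j$ has an $(a,g)$-uniform generator with threshold $d$. Reveal $F$ and a finite set $S\subseteq W_j$ with $N(a;S)\ge d$. This sample lies in $Z_j\cup S\cup\{y_{j,i}:i\ge m\}$ for every $m$. The output must therefore lie in $Z_j\cup S$, which has no novel point. This is a contradiction.

Suppose next that $\Ncal_j$ has an $(a,g)$-non-uniform generator. First reveal $F$. At stage $k\ge1$, reveal a finite set
\[
S_k\subseteq W_j\setminus\{o_1,\dots,o_{k-1}\}\qquad\text{with}\qquad N(a;S_k)\ge k,
\]
and let $o_k$ be the output at the end of the stage. Such a set exists because deleting finitely many points from $W_j$ leaves $\Nbar(a;\cdot)$ infinite. Let $S=\bigcup_kS_k$. Once $k$ exceeds the thresholds of both $Z_j\cup S\cup T_j^0$ and $Z_j\cup S\cup T_j^1$, the output $o_k$ must be a novel point of $Z_j\cup S$. But no point of $Z_j\cup S_1\cup\dots\cup S_k$ is novel at that time, and the later sets $S_i$ avoid $o_k$. This is a contradiction.

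Finally, assume $f(a')\ge a'$ for all $a'$, and suppose $\Ncal_j'$ has an $(a,g)$-non-uniform generator. Now $g>b_j\ge q_j$. So $0$ and the finitely many points of $W_j\setminus B(0,g)$ form a finite internal $g$-cover of $W_j$. Reveal this cover, the set $F$, and a finite subset of $W_j$ whose $a$-covering number exceeds both thresholds. The output must lie in $Z_j\cup W_j$, which has no novel point. This is again a contradiction.

\paragraph{Step 3: The remaining frontiers.}
For $\Ucal_j$, at round $t$ output a novel point $y_{j,i}$ with $i\ge t$. This is valid once $t\ge m$, which holds when $N(a;x_{1:t})\ge m$. So $\Ucal_j$ is non-uniformly generatable, and hence generatable in the limit, at all scales.

For $\Ncal_j$ and $\Ncal_j'$, every covering sequence is unbounded and so contains a point of $T_j^\tau$. This identifies $\tau$, and afterwards the generator outputs novel points of $T_j^\tau$. So these blocks are generatable in the limit at all scales. The three steps and Lemma~\ref{lem:sum} give the stated diagrams.
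\end{proof}

\subsection{Proofs for Limit Frontiers}

The next lemma uses Example~\ref{eg:quadrant}, whose proof in Appendix~\ref{app:quadrant} is independent of this appendix.

\begin{lemma}\label{lem:L}
Let $f:(0,r]\to[0,r]$ be non-increasing and not identically $r$. Some sum of at most continuum many blocks has limit frontier $f$, and has uniform and non-uniform frontiers at least $f(r)$ everywhere.
\end{lemma}

\begin{proof}
Identify $\reals$ isometrically with a line in $\Xcal$, and put $b=f(r)$. By Lemma~\ref{lem:Z} with any available $\lambda$, there is a nonempty bounded countable set $Z_*$ with $\beta(Z_*)=b$. Translate it to lie at distance greater than $r$ from the line. For each $(\alpha,\gamma)\in(0,r]^2$ with $\gamma>f(\alpha)$, define the block
\[
\Lcal_{\alpha,\gamma}=\{h\cup Z_*:h\in\Hcal_{\alpha,\gamma}\}.
\]
We check three properties.

If $g<b$, then $Z_*$ always contains a novel point. So the block is $(a,g)$-uniformly generatable with threshold $1$, for every $a$.

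If $a<\alpha$ or $g<\gamma$, then the block is $(a,g)$-generatable in the limit. Delete the points of $Z_*$ from the input and run the generator for $\Hcal_{\alpha,\gamma}$. Since $Z_*$ is farther than $r$ from the line and $h$ is unbounded, what remains of an $a$-covering sequence of $h\cup Z_*$ is an infinite $a$-covering sequence of $h$. The deleted points do not affect the novelty of outputs on the line.

The block is not $(\alpha,\gamma)$-generatable in the limit. Suppose $\Gcal$ is a generator for it, and list $Z_*$ as $z_1,z_2,\dots$, with repetitions if necessary. Define
\[
\Gcal'(x_{1:t})=\Gcal(z_1,x_1,\dots,z_t,x_t)
\]
when this point is on the line, and $\Gcal'(x_{1:t})=0$ otherwise. If $(x_t)$ is an $\alpha$-covering sequence of $h\in\Hcal_{\alpha,\gamma}$, then the interleaved sequence is an $\alpha$-covering sequence of $h\cup Z_*$. Since $\gamma>f(\alpha)\ge b$, the points $z_{1:t}$ eventually form a $\gamma$-cover of $Z_*$. After that, every successful output of $\Gcal$ lies in $h$. So $\Gcal'$ generates $\Hcal_{\alpha,\gamma}$ in the limit at $(\alpha,\gamma)$, contrary to Example~\ref{eg:quadrant}.

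Take the sum of all these blocks. The first property bounds its uniform and non-uniform frontiers from below. If $f(a)<g\le r$, then the block $\Lcal_{a,g}$ fails in the limit at $(a,g)$. If $g\le f(a)$, then every block succeeds at $(a,g)$, because $a\ge\alpha$ implies $g\le f(a)\le f(\alpha)<\gamma$. Hence the limit frontier is $f$.
\end{proof}

\subsection{Proofs of the Characterizations}

\begin{lemma}[Sufficiency in Theorem~\ref{thm:sufficient}]\label{lem:assemble}
If $\lambda$ is available, then every $\lambda$-admissible triple $(\fU,\fN,\fL)$ is a phase diagram on $\Xcal$. If in addition $\fN(a)\ge a$ for all $a$, then it is the phase diagram of a countable class.
\end{lemma}

\begin{proof}
Take the blocks of Lemma~\ref{lem:UN}(i) for $\fU$, those of Lemma~\ref{lem:UN}(ii) for $\fN$, and, unless $\fL\equiv r$, those of Lemma~\ref{lem:L} for $\fL$. Form the sum of all of them. By Lemma~\ref{lem:sum}, each frontier of this class is the pointwise minimum of the corresponding frontiers of the separate sums. The first two sums have diagrams $(\fU,r,r)$ and $(\fN,\fN,r)$. The third has limit frontier $\fL$, and its other frontiers are at least $\fL(r)$. For every $a$,
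\[
\fU(a)\le\fN(a)\le\fN(r)\le\fL(r),
\]
so the minimum is $(\fU,\fN,\fL)$.

If $\fN(a)\ge a$ for all $a$, then $\fL(r)\ge\fN(r)=r$, so $\fL\equiv r$ and the third family is absent. Using the two-hypothesis blocks for $\fN$ then gives a countable class.
\end{proof}

\begin{lemma}[Necessity of attainment in Theorem~\ref{thm:sufficient}]\label{lem:attain}
If every $\kappa$-admissible triple is a phase diagram on $\Xcal$, then $\kappa$ is attained.
\end{lemma}

\begin{proof}
Put $b=r/2$ and $s=b/\kappa$. Let $f$ equal $b$ on $(0,s)$ and $r$ on $[s,r]$. This function is $\kappa$-flat, so some class $\Hcal$ has diagram $(f,f,r)$. Fix $a\in(0,s)$, $b_0\in(\kappa a,b)$ and $g\in(b,r)$. By Theorem~\ref{thm:known}(b),
\[
\operatorname{C}_{a,g}(\Hcal)=\infty,\qquad \operatorname{C}_{s,g}(\Hcal)<\infty,\qquad \operatorname{C}_{a,b'}(\Hcal)<\infty\quad\text{for all }b'\in(0,b).
\]
Choose a sample with $a$-covering number above $\operatorname{C}_{a,b_0}(\Hcal)$ whose closure $A$ has a finite internal $g$-cover. Then $A$ has no finite internal $b_0$-cover, so $\beta(A)\ge b_0>\kappa a$. Lemma~\ref{lem:partition} gives $\Nbar(a;A)=\infty$.

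Appending points of $A$ to the sample does not change its closure. Therefore $\Nbar(a';A)\le\operatorname{C}_{a',g'}(\Hcal)$ whenever $A$ has a finite internal $g'$-cover. Applying this at $(a,b')$ for each $b'<b$ shows that $\beta(A)\ge b$. Applying it at $(s,g)$ shows that $\Nbar(s;A)<\infty$. Lemma~\ref{lem:partition} now gives a set $Z$ with $\Nbar(s;Z)=1$ and $\beta(Z)\ge b=\kappa s$.
\end{proof}

Theorem~\ref{thm:sufficient} follows from Theorem~\ref{thm:necessary} and Lemmas~\ref{lem:assemble} and~\ref{lem:attain}. In Theorem~\ref{thm:countable}, necessity follows from Theorems~\ref{thm:necessary} and~\ref{thm:known}(c), and sufficiency is the second part of Lemma~\ref{lem:assemble}.

\section{Constructing Examples in Section~\ref{sec:props}}\label{app:examples}

In this appendix, scales range over $(0,\infty)$.

\subsection{Proof of Example~\ref{eg:quadrant}}\label{app:quadrant}

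\begin{proof}
Let the target be $h=h_{\tau,m,\nu,\phi}$ from \eqref{eq:line}. Each core and each row tends to $+\infty$, so all of its points with sufficiently large index are novel for a given sample.

\paragraph{Case 1: $a<\alpha$.}
The generator outputs a novel point of core $1$ if it has seen $-\alpha$, and a novel point of core $0$ otherwise. If $\tau=0$, then $-\alpha$ never appears, and every output is valid. If $\tau=1$, then $-\alpha\in h$ is at distance at least $\alpha>a$ from the rest of $h$. So it appears in every $a$-covering sequence, and all outputs from then on are valid.

\paragraph{Case 2: $g<\gamma$.}
Call a point \emph{informative} if it is a core point, an echo or a row point. At round $t$, the generator acts as follows.
\begin{itemize}
\item If the sample has no informative point, it outputs $\max\{x_1,\dots,x_t\}+\gamma$.
\item If the first informative point is in a core, it outputs a novel point of that core.
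\item If the first informative point is an echo of level $k$ or a point of row $k$, it outputs a novel point $z_{k,i}$ with $i\ge t$.
\end{itemize}
Fix an $a$-covering sequence of $h$. If its first informative point is in a core, then that core is contained in $h$. If its first informative point is an echo of level $k$ or lies in row $k$, then $k\ge m$, so the subsequent outputs are valid once $t\ge\phi(k)$. Otherwise the sequence consists of decoys and points of $\{0,-\alpha\}$. It is unbounded, so for all large $t$ the largest observation is $p_{k,\nu(k)}$ for some $k\ge m$. The output is its echo, which lies in $h$ and is at distance at least $\gamma>g$ from the sample.

\paragraph{Case 3: $a\ge\alpha$ and $g\ge\gamma$.}
By monotonicity, we may assume $(a,g)=(\alpha,\gamma)$. Fix a generator and reveal $0$. At stage $k\ge1$, choose $\nu(k)$ so that
\[
p_{k,\nu(k)},\ p_{k,\nu(k)}+\gamma\ \notin\ \{o_1,\dots,o_{k-1}\}.
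\]
This excludes finitely many values of $\nu(k)$. Reveal $p_{k,\nu(k)}$, and let $o_k$ be the resulting output.

For every choice of $\tau$, $m$ and $\phi$, this is an $\alpha$-covering sequence of $h_{\tau,m,\nu,\phi}$. Indeed, $-\alpha$ is within $\alpha$ of $0$. Every positive point of the target lies in some interval $J_i$, which has length at most $\alpha$ and contains the revealed point $p_{i,\nu(i)}$.

At stage $k$, the point $0$ and the target's decoys and echoes of level at most $k$ are within $\gamma$ of the sample. Its decoys and echoes of higher level differ from $o_k$ by construction. So $o_k$ can be successful only if it is a row point of the target or lies in $C_\tau$, where
\[
C_0=\{c_{0,i}:i\ge1\},\qquad C_1=\{-\alpha\}\cup\{c_{1,i}:i\ge1\}.
\]
We now choose the remaining parameters. Those not mentioned are arbitrary.
\begin{enumerate}
\item Suppose $o_k$ is not a row point for infinitely many $k$. Since $C_0\cap C_1=\emptyset$, there is a $\tau$ such that $o_k\notin C_\tau$ for infinitely many of these $k$. Choose this $\tau$.
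\item Suppose some row $k_0$ contains $o_k$ for infinitely many $k$. Choose $m=k_0+1$, so that the target misses this row.
\item Otherwise, $o_k$ is a row point for all large $k$, and each row contains finitely many outputs. For each $n$, choose $\phi(n)$ larger than every $i$ such that $z_{n,i}$ is one of the $o_k$. Then no $o_k$ is a row point of the target.
\end{enumerate}
In each case the generator fails at infinitely many stages for one fixed target.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}}

\begin{proof}
If $D=(0,\infty)^2$, take $\Hcal^0=\Hcal^1=\{\naturals\}$. Otherwise, use Lemma~\ref{lem:sum} to form the sum $\Hcal$ of the blocks $\Hcal_{\alpha,\gamma}$ over all $(\alpha,\gamma)\in(0,\infty)^2\setminus D$.

If $(a,g)\notin D$, then the block $\Hcal_{a,g}$ is present and fails at $(a,g)$. If $(a,g)\in D$ and $(\alpha,\gamma)\notin D$, then $a<\alpha$ or $g<\gamma$, because $D$ is downward closed. So every block succeeds at $(a,g)$. Hence $\Hcal$ is generatable in the limit exactly on $D$.

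Let $\Hcal^\tau$ consist of the hypotheses of $\Hcal$ with parameter $\tau$. For a target in $\Hcal^\tau$, the first example identifies the block, and core $\tau$ of that block is an unbounded subset of the target. Outputting novel points of this core gives a uniform generator with threshold $1$ at any pair of scales.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finitedim}}

\begin{proof}
By Theorem~\ref{thm:known}(a), (d) and Lemma~\ref{lem:basic}, every class has one of the listed triples. For the converse, identify $\reals$ isometrically with a line in $\Xcal$.

The class $\{\naturals\}$ gives $(R,R,R)$. Next take the class of cofinite subsets of $\naturals$. Outputting a novel integer larger than $t$ at round $t$ is a non-uniform generator. Every sample is its own closure, so the closure dimension is infinite at all scales. This class gives $(\emptyset,R,R)$.

Finally, let $D\subseteq R$ be downward closed and take the class of Theorem~\ref{thm:line}. Generation in the limit involves only distances between points of the hypotheses, so its region in $\Xcal$ is still $D$. The class is $2r$-UUS and fails in the limit at $(2r,2r)$. By Lemma~\ref{lem:basic} with $2r$ in place of $r$, it is not $(2r,2r)$-non-uniformly generatable. By Theorem~\ref{thm:known}(d), it is not non-uniformly generatable at any scale. This class gives $(\emptyset,\emptyset,D)$.
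\end{proof}

\end{document}
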